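# The Dvoretzky Dimension and the Quantum Sample Complexity of Measurement Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning of a class $\mathcal C$ of quantum measurements from single copies of labeled quantum states. The best general bound on the sample complexity is $O(\epsilon^{-2}\log|\mathcal C^*|)$, where $\mathcal C^*$ is the set of extreme points of the convex closure of $\mathcal C$. We identify the property of the convex closure that actually sets the rate. For every convex body $K$, the largest sample complexity of a class whose convex closure is affinely isomorphic to $K$ is $\Theta(\mathrm{dv}(K)/\epsilon^2)$, up to an additive term that does not depend on $\epsilon$. Here $\mathrm{dv}(K)$ is the *Dvoretzky dimension*, the largest dimension of a nearly Euclidean linear image of $K-K$. It can be exponentially smaller than $\log|\mathcal C^*|$. It also grows without bound with the dimension of $K$, so the dimension-free bounds of classical learning for norm-constrained classes fail on quantum data. For an individual binary class, we show that a Gaussian width gives the rate of proper learning at high accuracy, up to logarithmic factors. No bound depends on the dimension of the Hilbert space. The learner applies a chain of recovery maps to the same samples.

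## I. Introduction

In quantum supervised learning, a learner receives physical quantum states with classical labels. It must output a measurement that predicts the label of a new state almost as well as the best member of a concept class $\mathcal C$. This is the quantum probably approximately correct (QPAC) model of [2]. The learner has no description of the states, and a sample spent on one predictor may be useless for evaluating another. A basic question is which property of $\mathcal C$ governs the number of samples needed.

Heidari and Szpankowski [1] proposed to look for this property in the convex closure of the class. The loss is affine in the measurement, so only the set $\mathcal C^*$ of extreme points matters. They obtained the bound $O(V\epsilon^{-2}\log|\mathcal C^*|)$, where $V$ is a shadow norm, and presented it as a step toward a quantum fundamental theorem of statistical learning. Optimal threshold search [6] has since removed the factor $V$.

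Counting extreme points ignores how they are arranged. The count is infinite for a ball. It is arbitrarily large for a regular polygon of qubit measurements, which is easy to learn. Classical learning theory does much better. For example, classical predictors that depend affinely on a parameter in a Euclidean ball are learnable from $O(\epsilon^{-2})$ samples in every dimension [20].

We therefore ask for the best sample complexity bound that follows from the convex closure of a quantum class. The answer is different from both the number of extreme points and the classical one.

### A. Main Contributions

Let $k$ be the dimension of the convex closure, and put
$$\ell=\min\{\ln(2|\mathcal C^*|),\ k\ln(3k)\}.\tag{1}$$

**The rate for every convex closure.** Let $N_K(\epsilon)$ be the largest sample complexity of a class whose convex closure is affinely isomorphic to $K$. We prove that
$$c\,\frac{\mathrm{dv}(K)}{\epsilon^2}\le N_K(\epsilon)\le C\Big(\frac{\mathrm{dv}(K)}{\epsilon^2}+\ell^3\Big),$$
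with universal constants (Theorem 2). In binary classification, the samples counted by the second term need no labels. The number of labels required is thus $\Theta(\mathrm{dv}(K)/\epsilon^2)$ at every accuracy.

**The rate for an individual class.** We introduce a Gaussian width $G(\mathcal C)$ and show that $O(G(\mathcal C)^2/\epsilon^2+\ell^3)$ samples suffice. For every binary class and small $\epsilon$, the first term is necessary for proper learning up to a factor $\ln^3(2k)$ (Theorem 1).

**The additive term.** Up to logarithmic factors, the additive term can be dropped when $K$ is unconditional. In general it cannot be reduced below order $\ell^2/\ln^3\ell$ (Theorem 3).

## II. Model Formulation

**Notations.** Hilbert spaces are finite-dimensional and entropies are in nats. The letters $c,C$ denote positive universal constants that may change from line to line. For a state $\sigma$ and Hermitian $X,X'$, put
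$$\langle X,X'\rangle_\sigma=\operatorname{Re}\operatorname{tr}(\sigma XX'),\qquad \|X\|_\sigma^2=\operatorname{tr}(\sigma X^2).$$
The operator norm is $\|X\|$ and the Hilbert–Schmidt norm is $\|X\|_2$. The fidelity is $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$. The Euclidean unit ball of $\mathbb R^r$ is $B^r$.

The Gaussian width of a bounded subset $S$ of a Euclidean space is $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$, with $g$ standard Gaussian. We write $w_\sigma$ when the inner product is $\langle\cdot,\cdot\rangle_\sigma$. We use the standard bounds
$$\frac{\operatorname{diam}S}{\sqrt{2\pi}}\le w(S)\le\sup_{x\in S}|x|\cdot\min\big\{\sqrt{2\ln|S|},\ \sqrt{\dim\operatorname{span}S}\big\}.\tag{2}$$

### A. Quantum Learning Model

Fix a Hilbert space $\mathcal H$, a finite label set $\mathcal Y$ and a loss $l:\mathcal Y\times\mathcal Y\to[0,1]$. The samples are independent copies of an unknown state $\rho=\sum_y\rho_y\otimes|y\rangle\langle y|$. A predictor is a positive operator-valued measure (POVM) $M=\{M_{\hat y}\}$ on $\mathcal H$. Its loss is $\operatorname{tr}(\rho L_M)$, where
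$$L_M=\sum_{y,\hat y}l(y,\hat y)\,M_{\hat y}\otimes|y\rangle\langle y|,\qquad 0\le L_M\le I.$$

**Definition 1 (QPAC).** The sample complexity $n_{\mathcal C}(\epsilon)$ is the least $n$ with the following property. Some measurement of $\rho^{\otimes n}$ outputs, for every $\rho$ and with probability at least $3/4$, a predictor of loss at most $\inf_{M\in\mathcal C}\operatorname{tr}(\rho L_M)+\epsilon$. A learner is *proper* if its output lies in the convex closure $\bar{\mathcal C}$.

A class is *binary* if $\mathcal Y=\{\pm1\}$ and $l$ is the zero-one loss. We then identify a predictor with the observable $A=M_+-M_-$. In this case
$$(L_M-L_{M'})^2=\tfrac14(A-A')^2\otimes I.\tag{3}$$

**Definition 2.** Let $K\subset\mathbb R^k$, $k\ge1$, be compact and convex with nonempty interior. A class has *shape* $K$ if $\bar{\mathcal C}$ is affinely isomorphic to $K$. We let $N_K(\epsilon)$ be the supremum of $n_{\mathcal C}(\epsilon)$ over all $\mathcal H,\mathcal Y,l$ and all classes of shape $K$.

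Thus $N_K$ is the best bound that can be deduced from the convex closure alone. The number $\ell$ in (1) depends only on the shape.

### B. Related Works on Risk Minimization

The bounds of [2], [3] partition the class into jointly measurable parts, and the bound of [1] uses classical shadows [9]. Bădescu and O'Donnell [5] showed that a good predictor among $m$ can be found with a number of copies quadratic in $\log m$. Chen, O'Donnell, Pelecanos and Wright [6, Appendix A] reached the optimal $O(\epsilon^{-2}\log m)$. Our Proposition 1 extends their information-theoretic argument to many scales.

Estimating all the losses is the shadow tomography problem. We use the following recent result.

**Fact 1 ([7], [8, Theorem 1.1]).** Let $0\le F_1,\dots,F_m\le I$. From $O(\alpha^{-2}\ln(2m)\ln(2m/\delta))$ copies of any state $\rho$, one can estimate every $\operatorname{tr}(\rho F_i)$ within $\alpha$, with probability at least $1-\delta$.

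Infinite classes have been studied through nets [3], [10] and through the fat-shattering dimension [4]. Rademacher bounds are available when the learner knows descriptions of the states [11]. Instance-optimal estimation with few-copy measurements is studied in [12], and the advantage of entangled learning rules in [13].

We borrow three further ideas. Chaining was combined with mutual information in classical learning in [18]. The representation of Euclidean space by anticommuting observables is the one used by Tsirelson [19]. Our use of the Holevo bound follows the usual argument for random access codes.

## III. Main Results

We first treat the case in which the distances between predictors are known. We then show how to learn these distances, and finally maximize over all classes of a given shape.

### A. Selecting a Predictor

Let $T$ be a finite set of Hermitian operators. A sequence $(\mathcal P_s)_{s\ge0}$ of partitions of $T$ is *admissible* if $\mathcal P_0=\{T\}$, each partition refines the previous one, $|\mathcal P_s|\le2^{2^s}$, and the cells are eventually singletons. Write $\mathcal P_s(L)$ for the cell containing $L$.

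**Proposition 1.** Let $\mathcal S$ be a nonempty set of states and let $(\mathcal P_s)$ be admissible. For $u\subseteq T$, put
$$\Delta(u)=\sup_{\rho\in\mathcal S}\ \max_{L,L'\in u}\|L-L'\|_\rho .$$
There is a measurement on $n$ copies, with outcome $\hat L\in T$, such that for every $\rho\in\mathcal S$,
$$\mathbb E\operatorname{tr}(\rho\hat L)-\min_{L\in T}\operatorname{tr}(\rho L)\le\frac3{\sqrt n}\max_{L\in T}\sum_{s\ge0}2^{s/2}\Delta(\mathcal P_s(L)).$$

This has the form of the classical generic chaining bound, although the operators need not commute. All levels of the chain act on the same copies.

### B. Gaussian Width of a Concept Class

**Definition 3.** The Gaussian width of a class is
$$G(\mathcal C)=\sup_\sigma w_\sigma(\{L_M:M\in\mathcal C\}),$$
where $\sigma$ ranges over the states on $\mathcal H\otimes\mathbb C^{\mathcal Y}$.

The right partitions depend on the unknown state. Our learner therefore has two stages, whose parameters are fixed in Section IV-B.

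> **Algorithm 1: Chained recovery**
>
> 1. Use a first batch of samples to find a state $\sigma$ such that $\|L-L'\|_\rho\le2\|L-L'\|_\sigma$ for all loss operators $L,L'$, up to a small additive error.
> 2. Compute an admissible sequence of partitions adapted to $\|\cdot\|_\sigma$.
> 3. Apply the measurement of Proposition 1 to a second batch, and return the selected predictor.

**Theorem 1.** Let $\bar{\mathcal C}$ have dimension $k\ge1$, and write $G=G(\mathcal C)$.

(a) For every $\epsilon>0$, Algorithm 1 is a proper learner that uses at most $C(G^2/\epsilon^2+\ell^3)$ samples. If $\mathcal C$ is binary, only $\lceil CG^2/\epsilon^2\rceil$ of them need labels.

(b) If $\mathcal C$ is binary and $\epsilon\le G/(23\sqrt\ell)$, every proper learner needs at least
$$\frac{c\,G^2}{\epsilon^2\ln^3(2k)}$$
samples.

### C. Dvoretzky Dimension of a Concept Class

**Definition 4.** The Dvoretzky dimension $\mathrm{dv}(K)$ is the largest $r$ for which some linear map $R:\mathbb R^k\to\mathbb R^r$ satisfies
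$$\tfrac12B^r\subseteq R(K-K)\subseteq B^r.$$

**Fact 2 (Dvoretzky–Milman [16], [17]).** With the supremum taken over linear maps $R$ into Euclidean spaces such that $\operatorname{diam}(RK)\le1$,
$$c\,\mathrm{dv}(K)\le\sup_Rw(RK)^2\le C\,\mathrm{dv}(K).$$
Moreover, $\mathrm{dv}(K)\ge c\ln k$. The unit ball of $\ell_p^k$, $1<p\le2$, has $\mathrm{dv}=\Theta_p(k^{2-2/p})$.

By (2), a polytope with $m$ vertices has $\mathrm{dv}(K)\le C\ln m$. The next theorem is our main result.

**Theorem 2.** For every $K$ and every $0<\epsilon\le1/16$,
$$c\,\frac{\mathrm{dv}(K)}{\epsilon^2}\le N_K(\epsilon)\le C\Big(\frac{\mathrm{dv}(K)}{\epsilon^2}+\ell^3\Big).$$
The upper bound is achieved by a proper learner. The lower bound holds for a binary class, even for improper learners that know the unlabeled state $\sum_y\rho_y$.

Hence $N_K(\epsilon)=\Theta(\mathrm{dv}(K)/\epsilon^2)$ whenever $\epsilon^2\le\mathrm{dv}(K)/\ell^3$.

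### D. The Additive Term

A body is *unconditional* if it is invariant under all changes of sign of the coordinates.

**Theorem 3.** Let $0<\epsilon\le1/16$.

(a) If $K$ is unconditional, then $N_K(\epsilon)\le C\,\mathrm{dv}(K)\ln^2(2k/\epsilon)/\epsilon^2$.

(b) There are polytopes $K$, independent of $\epsilon$ and with $\ell$ arbitrarily large, such that
$$\mathrm{dv}(K)\le C\ln\ell\qquad\text{and}\qquad N_K(\epsilon)\ge\frac{c\,\ell}{\epsilon\ln\ell}.$$

Take $\epsilon$ to be a large constant multiple of $\ln^2\ell/\ell$ in (b). It follows that the term $\ell^3$ in Theorem 2 cannot be replaced by $o(\ell^2/\ln^3\ell)$.

**Corollary 1.** Let $0<\epsilon\le1/16$.

1. If unlabeled samples are free, the worst binary class of shape $K$ requires $\Theta(\mathrm{dv}(K)/\epsilon^2)$ labels.
2. Every $K$ of dimension $k$ has $N_K(\epsilon)\ge c\,\epsilon^{-2}\ln k$.
3. Every polytope with $m\le k^a$ vertices has $N_K(\epsilon)=\Theta_a(\epsilon^{-2}\ln m)$.
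4. For the unit ball of $\ell_p^k$, with $1<p\le2$ fixed, $N_K(\epsilon)$ has order $k^{2-2/p}/\epsilon^2$ up to a factor $\ln^2(2k/\epsilon)$.

*Proof.* All lower bounds follow from Theorem 2 and Fact 2. The upper bound in item 1 follows from Theorem 1(a) and inequality (8) below. For item 3, apply Proposition 1 to the vertices, with the trivial partition while $2^{2^s}<m$ or $s=0$, and singletons afterwards. Item 4 uses Theorem 3(a). ∎

Item 3 gives a setting in which the dependence $\log|\mathcal C^*|$ of [1] is exact. Item 4 separates quantum from classical data, since every classical class of the same shape is learnable from $O_p(\epsilon^{-2})$ samples [20]. By item 2, no choice of norm restores a dimension-free bound.

## IV. Proof of the Main Results

### A. Proof of Proposition 1

We use the recoverability theorem of Fawzi and Renner.

**Fact 3 ([14]).** For every state $\omega_{VQX}$, there is a channel $\mathcal R$ from $Q$ to $VQ$ such that
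$$-2\ln F\big(\omega_{VQX},\mathcal R(\omega_{QX})\big)\le I(V;X|Q).$$

In particular, $2-2F\le I(V;X|Q)$. If $V$ is classical, measuring it after $\mathcal R$ does not decrease the fidelity. We may then regard $\mathcal R$ as an instrument on $Q$ with outcome $V$.

We also use the following inequality for states $\alpha,\beta$ and Hermitian $O$:
$$|\operatorname{tr}O(\alpha-\beta)|\le\sqrt{2-2F(\alpha,\beta)}\,\big(\|O\|_\alpha+\|O\|_\beta\big).\tag{4}$$
To prove it, take purifications $a,b$ with $|a-b|^2=2-2F$. Then apply the Cauchy–Schwarz inequality to $\langle a-b,Oa\rangle+\langle Ob,a-b\rangle$.

*Reduction to a prior.* The POVMs with outcomes in $T$ form a compact convex set, and the expected excess loss is affine in the POVM. By the minimax theorem, it suffices to prove the bound on average over an arbitrary, known, finitely supported prior on $\mathcal S$. Draw $\rho$ from this prior, and let $J=J(\rho)\in T$ minimize $\operatorname{tr}(\rho L)$. Call the copies $X_1,\dots,X_n$, and put $Q_t=X_1\cdots X_t$.

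*The measurement.* Fix $s$ and a cell $u\in\mathcal P_s$ with $\Pr(J\in u)>0$. Condition on $J\in u$, and put
$$V=\mathcal P_{s+1}(J),\qquad I_{s,u,t}=I(V;X_{t+1}|Q_t).$$
The chain rule gives
$$\sum_{t=0}^{n-1}I_{s,u,t}=I(V;Q_n)\le\ln|\mathcal P_{s+1}|\le2^{s+1}\ln2.\tag{5}$$
Let $\mathcal R_{s,u,t}$ be the instrument on $Q_t$ given by Fact 3. Its outcome is a cell of $\mathcal P_{s+1}$ inside $u$. For cells of probability zero, choose any instrument with such outcomes.

The learner picks $t$ uniformly from $\{0,\dots,n-1\}$ and starts at level $0$ in the cell $T$. At level $s$ and cell $u$, it applies $\mathcal R_{s,u,t}$ to $Q_t$ and moves to the cell returned. It stops at a level $S$ at which all cells are singletons, and outputs the remaining element.

*Analysis.* Define experiment $s$ as follows. The learner is told $\mathcal P_s(J)$ and starts from that cell, at level $s$, with undisturbed copies. Let $\lambda_s$ be its expected loss. Then $\lambda_0$ is the loss of the actual learner, and $\lambda_S=\mathbb E\operatorname{tr}(\rho J)$.

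Compare experiments $s$ and $s+1$, conditionally on $t$ and on $\mathcal P_s(J)=u$. Consider the joint state of the current cell, $Q_t$ and $X_{t+1}$ at level $s+1$. In experiment $s+1$ it is $\omega_{VQ_tX_{t+1}}$. In experiment $s$ it is $\mathcal R_{s,u,t}(\omega_{Q_tX_{t+1}})$. From then on, both experiments apply the same channel. The two final states of $(\hat L,X_{t+1})$ therefore satisfy $2-2F\le I_{s,u,t}$.

Fix $L_u\in u$ and consider the observable
$$O=\sum_{L\in u}|L\rangle\langle L|\otimes(L-L_u).$$
In both experiments, $\hat L\in u$ and $X_{t+1}$ is never touched. Given $\rho$, this copy is in state $\rho$ and is independent of $\hat L$. So in both final states,
$$\langle O\rangle=\mathbb E\operatorname{tr}\rho(\hat L-L_u),\qquad\langle O^2\rangle=\mathbb E\|\hat L-L_u\|_\rho^2\le\Delta(u)^2.$$
By (4), the two conditional losses differ by at most $2\Delta(u)\sqrt{I_{s,u,t}}$.

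Average over $t$, using (5) and concavity of the square root, and then over $u$. Since $2\sqrt{2\ln2}<3$,
$$\lambda_s-\lambda_{s+1}\le\frac3{\sqrt n}\,2^{s/2}\,\mathbb E\,\Delta(\mathcal P_s(J)).$$
Summing over $s$ completes the proof. ∎

### B. Proof of Theorem 1

The first stage of the algorithm needs a multiplicative form of Fact 1.

**Lemma 1.** Let $0\le F_1,\dots,F_m\le I$ and $0<\eta\le1$. From $C\ln^2(2m)/\eta$ copies of $\rho$, one can find a state $\sigma$ such that, with probability at least $0.9$,
$$\operatorname{tr}(\rho F_i)\le4\operatorname{tr}(\sigma F_i)+\eta\quad\text{for all }i.$$

*Proof.* Let $h=\lceil\log_2(1/\eta)\rceil$. For each $j=0,\dots,h$, put $b=2^j$ and apply Fact 1 to the state $\rho^{\otimes b}$ and the operators $(I-F_i)^{\otimes b}$. Use accuracy $1/20$ and failure probability $2^{j-h}/20$. The total failure probability is at most $0.1$. The total number of copies is at most
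$$C\sum_j2^j\ln(2m)\big(\ln(2m)+h-j+3\big)\le C\ln^2(2m)/\eta.$$

Output any state $\sigma$ that matches all the estimates within $1/20$. When the estimates are correct, such a state exists, because $\rho$ is one.

Write $p=\operatorname{tr}(\rho F_i)$ and $q=\operatorname{tr}(\sigma F_i)$. If $p>\eta$, one of the block sizes satisfies $1\le bp\le2$. For this $b$,
$$1-bq\le(1-q)^b\le(1-p)^b+\tfrac1{10}<\tfrac12.$$
Hence $q>1/(2b)\ge p/4$. ∎

**Fact 4 (Talagrand's majorizing measure theorem [15]).** A finite set $T$ with a Euclidean pseudometric has an admissible sequence of partitions such that
$$\max_{L\in T}\sum_s2^{s/2}\operatorname{diam}\mathcal P_s(L)\le Cw(T).$$

**Proof of part (a).** Rescale the loss operators, $G$ and $\epsilon$ by a common factor so that the loss operators have diameter $1$ in operator norm. Taking $\sigma$ to be a top eigenvector of a difference of norm $1$, we get $G\ge1/\sqrt{2\pi}$ from (2).

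If $\ell=\ln(2|\mathcal C^*|)$, let $T$ consist of the loss operators of $\mathcal C^*$. Otherwise, let $T$ be a finite $\epsilon/2$-net of the loss operators of $\bar{\mathcal C}$, in operator norm. It suffices to compete with $T$ within $\epsilon/2$.

*First stage.* Put $r=\ell^{-1/2}$. There is an $r$-net $T_0\subseteq T$ in operator norm with $|T_0|\le e^{2\ell}$. In the first case take $T_0=T$. In the second, use the volume bound $(3/r)^k$.

Apply Lemma 1 with $\eta=r^2$ to the operators $(L-L')^2$, for $L,L'\in T_0$. This uses $C\ell^3$ copies. For binary classes, (3) shows that their labels are not needed. On success, $\|L-L'\|_\rho\le2\|L-L'\|_\sigma+r$ on $T_0$. By the triangle inequality,
$$\|L-L'\|_\rho\le2\|L-L'\|_\sigma+7r\quad\text{for all }L,L'\in T.\tag{6}$$
Let $\mathcal S$ be the set of all states $\rho$ that satisfy (6). It contains $\sigma$.

*The partitions.* Let $(\mathcal P'_s)$ be given by Fact 4 for $\|\cdot\|_\sigma$. For each $s$, choose also a partition $\mathcal P''_s$ of $T$ into at most $2^{2^s}$ cells of operator-norm diameter at most $e_s$. In the first case, we can take $e_s=0$ once $2^s>4\ell$. In the second, the volume bound allows $e_s=6\cdot2^{-2^s/k}$. In both cases,
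$$\sum_s2^{s/2}\min\{7r,e_s\}\le C.$$
Indeed, the terms with $2^s\le4\ell$ sum to at most $Cr\sqrt\ell=C$. The other terms vanish in the first case. In the second case they have $x=2^s/k>4\ln(3k)$, and each is at most $6\sqrt{kx}\,2^{-x}\le6\sqrt x\,2^{-x/2}$. These bounds have a bounded sum.

Put $\mathcal P_0=\mathcal P_1=\{T\}$. Let $\mathcal P_{s+2}$ be the common refinement of $\mathcal P'_s,\mathcal P''_0,\dots,\mathcal P''_s$. It has at most $2^{3\cdot2^s}$ cells, so the sequence is admissible. By (6) and $\|\cdot\|_\rho\le\|\cdot\|$,
$$\Delta(\mathcal P_{s+2}(L))\le2\operatorname{diam}_\sigma\mathcal P'_s(L)+\min\{7r,e_s\}.$$

*Second stage.* On $n$ fresh copies, Proposition 1 now gives expected excess loss at most $C(G+1)/\sqrt n\le CG/\sqrt n$ over $T$. This excess is nonnegative. For $n=\lceil CG^2/\epsilon^2\rceil$, Markov's inequality makes it at most $\epsilon/2$ with probability at least $0.9$. Both stages succeed with probability greater than $3/4$. ∎

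**Proof of part (b).** The idea is that a learner produces polytopes with few vertices that approximate the class. These polytopes bound its width.

Let $\mathcal A$ be the set of observables of $\bar{\mathcal C}$, and let $E$ be the $k$-dimensional real span of their differences. By (3) and continuity, there is a full-rank state $\sigma$ on $\mathcal H$ with $w:=w_\sigma(\mathcal A)\ge G$. All distances in this proof refer to $\|\cdot\|_\sigma$. Let $\Delta=\operatorname{diam}\mathcal A$, and fix a proper learner that uses $n\ge1$ samples.

*The sources.* For $X\in E$ with $\|X\|_\sigma=t\le1$, define
$$\rho_X=\sum_{y=\pm1}\frac{(I+yX)\sigma(I+yX)}{2(1+t^2)}\otimes|y\rangle\langle y|.$$
Under $\rho_X$, the loss of $A$ is $\frac12-\langle A,X\rangle_\sigma/(1+t^2)$. Call $A$ *good for* $X$ if
$$\langle A,X\rangle_\sigma\ge\max_{A'\in\mathcal A}\langle A',X\rangle_\sigma-2\epsilon.$$
The learner's output is good for $X$ with probability at least $3/4$.

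View matrices as vectors in $\mathcal H\otimes\mathcal H$, and put $f_0=2^{-1/2}\sum_y|y\rangle$ and $f_1=2^{-1/2}\sum_yy|y\rangle$. The state $\rho_X$ is obtained from the unit vector
$$\phi_X=\frac{\sigma^{1/2}\otimes f_0+X\sigma^{1/2}\otimes f_1}{\sqrt{1+t^2}}$$
by a partial trace and a measurement of the label. We may therefore view the learner as a measurement on $\phi_X^{\otimes n}$.

The second summand of $\phi_X$ lies in a fixed complex subspace of dimension at most $k$, orthogonal to the first summand. Call a tensor factor *excited* if it lies in this subspace. The expected number of excited factors in $\phi_X^{\otimes n}$ is at most $nt^2$.

Let $b=\lfloor100nt^2\rfloor$. Let $W$ be the space of symmetric tensors with at most $b$ excited factors and all other factors equal to $\sigma^{1/2}\otimes f_0$. Then $\dim W\le\binom{k+b}{b}\le(k+1)^b$. By Markov's inequality, $\phi_X^{\otimes n}$ is within $1/10$ of its projection $\tilde\phi$ onto $W$.

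Let $\nu_t$ be the learner's output distribution on the maximally mixed state on $W$. That state dominates $(k+1)^{-b}|\tilde\phi\rangle\langle\tilde\phi|$. So for every $X$ of norm $t$,
$$\nu_t(\text{good for }X)\ge\big(\sqrt{3/4}-\tfrac1{10}\big)^2(k+1)^{-b}>\tfrac12(k+1)^{-b}.\tag{7}$$

*The diameter.* Take $t=1/(11\sqrt n)$, so that $b=0$, and take $X$ parallel to a diameter of $\mathcal A$. By (7), some $A$ is good for both $X$ and $-X$. Hence $t\Delta\le4\epsilon$, that is, $\Delta\le44\epsilon\sqrt n$.

*Approximating polytopes.* Put $r_s=2^{-s}\Delta$. Let $S$ be the least integer with $4r_S\sqrt{2\ell}\le w/2$. By (2), $\Delta/\sqrt{2\pi}\le w\le\Delta\sqrt{2\ell}$, so $1\le S\le C\ln(2k)$. Also $r_S\ge w/(16\sqrt{2\ell})\ge\epsilon$.

For $1\le s\le S$, set $t=\epsilon/r_s$. Take a $2^{-s}$-net of the unit sphere of $E$ with at most $(3\cdot2^s)^k$ points. Draw
$$m_s=\lceil2(k+1)^bk\ln(3\cdot2^s)\rceil+1$$
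independent outputs from $\nu_t$. By (7) and a union bound, with positive probability they include an output good for $tu$, for every net point $u$.

Let $P_s\subseteq\mathcal A$ be the convex hull of such a collection. Its support function is within $2r_s$ of that of $\mathcal A$ on the net, and hence within $4r_s$ on the whole sphere. So every point of $\mathcal A$ is within $4r_s$ of $P_s$. This also holds for $s=0$ if $P_0$ is a single point of $\mathcal A$.

*The width.* Each vertex of $P_s$ is a point of $P_{s-1}$ plus a vector of length at most $4r_{s-1}$. By (2),
$$w_\sigma(P_s)-w_\sigma(P_{s-1})\le4r_{s-1}\sqrt{2\ln m_s}\le C\epsilon\sqrt{n\ln(2k)}+Cr_s\sqrt{\ln(2k)+s}.$$
The same argument, applied to the extreme points of $\mathcal A$, gives
$$w\le w_\sigma(P_S)+4r_S\sqrt{2\ell}\le w_\sigma(P_S)+w/2.$$
Summing over $s$ and using the bound on $\Delta$, we obtain
$$G\le w\le CS\epsilon\sqrt{n\ln(2k)}+C\Delta\sqrt{\ln(2k)}\le C\epsilon\sqrt n\,\ln^{3/2}(2k).$$

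Finally, $n=0$ is impossible. Such a learner would have an output good for both $X$ and $-X$ with $t=1$, giving $\Delta\le4\epsilon$. But $\Delta\ge G/\sqrt{2\ell}>4\epsilon$. ∎

### C. Proof of Theorem 2

**Upper bound.** Let $\mathcal C$ have shape $K$, and write $L_x$ for the loss operator of $x\in K$. For every state $\sigma$, the map $x\mapsto L_x\sigma^{1/2}$ is affine. Its image has Hilbert–Schmidt diameter at most $1$. Fact 2 therefore gives
$$G(\mathcal C)^2\le C\,\mathrm{dv}(K),\tag{8}$$
and Theorem 1(a) applies.

**Lower bound.** We use a standard information inequality.

**Lemma 2.** Let $\theta$ be random, and let $Z$ be the outcome of a measurement on $\rho_\theta^{\otimes n}$. Suppose that $D(\rho_\theta\|\tau)\le\beta$ for a fixed state $\tau$ and all $\theta$. Let $\mathcal E$ be an event with $\Pr((\theta,Z)\in\mathcal E)\ge p$, and with $\Pr((\theta,z)\in\mathcal E)\le q$ for every fixed $z$. Then
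$$n\beta\ge p\ln(1/q)-\ln2.$$

*Proof.* The Holevo bound gives $I(\theta;Z)\le n\beta$. This mutual information is the relative entropy between the joint law and the product of its marginals. Apply data processing to the indicator of $\mathcal E$. ∎

Translate $K$ so that $0\in K$. Let $r=\mathrm{dv}(K)$ and let $R$ be as in Definition 4. Then $RK\subseteq B^r$. Assume first that $r\ge500$.

Take anticommuting traceless Hermitian unitaries $\Gamma_1,\dots,\Gamma_r$ on some $\mathbb C^d$. Put $\Gamma(v)=\sum_iv_i\Gamma_i$, so that $\Gamma(v)^2=|v|^2I$. Consider the binary class
$$A_x=\Gamma(Rx)\oplus\operatorname{diag}(\zeta x_1,\dots,\zeta x_k),\qquad x\in K,$$
where $\zeta>0$ is small enough that $\|A_x\|\le1$. The second block makes the parametrization injective, so the class has shape $K$.

Let $v$ be uniform on $\{\pm r^{-1/2}\}^r$, and put $a=16\epsilon$. The source is supported on the first block:
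$$\rho_v=\sum_{y=\pm1}\frac{I+ya\,\Gamma(v)}{2d}\otimes|y\rangle\langle y|.$$
Its unlabeled state is $I/d$ for every $v$. Its eigenvalues are $(1\pm a)/(2d)$, with equal multiplicities, so $D(\rho_v\|I/(2d))\le a^2$.

Let $A$ be any predictor, proper or not, compressed to the first block. Put $u_i=\operatorname{tr}(A\Gamma_i)/d$. Then $|u|^2=\operatorname{tr}(A\Gamma(u))/d\le|u|$, so $|u|\le1$. The loss of $A$ is $\frac12-\frac a2\langle u,v\rangle$. The best loss in the class is $\frac12-\frac a2h(v)$, where $h(v)=\max_{x\in K}\langle Rx,v\rangle$. A successful output thus satisfies $\langle u,v\rangle\ge h(v)-1/8$.

Since $R(K-K)\supseteq\frac12B^r$, we have $h(v)+h(-v)\ge1/2$. So $h(v)\ge1/4$ with probability at least $1/2$. It follows that the learner achieves $\langle u,v\rangle\ge1/8$ with probability at least $3/8$. For fixed $u$, Hoeffding's inequality bounds the probability of this event by $e^{-r/128}$. Lemma 2 gives
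$$256\,n\epsilon^2\ge\frac{3r}{1024}-\ln2\ge\frac r{1024}.$$

If $r<500$, it suffices to show that $n\ge c/\epsilon^2$. Replace the first block by a scalar affine function that maps $K$ onto $[-1,1]$. Support the source on this one-dimensional block, with label mean $4\epsilon$ or $-4\epsilon$. A successful output determines the sign of the mean. Distinguishing these two coins requires $c/\epsilon^2$ labels. ∎

### D. Proof of Theorem 3

**Proof of part (a).** Rescale the coordinates so that $\max_{x\in K}|x_i|=1$ for each $i$. Since $K$ is unconditional and convex, it then contains the standard basis vectors. Write $L_x=L_0+\sum_ix_iH_i$. We have $\|\sum_ix_iH_i\|\le1$ for $x\in K$, and in particular $\|H_i\|\le1$. Put
$$\mu_i=\operatorname{tr}(\rho H_i),\qquad s_i=\|H_i\|_\rho.$$

Averaging $\|\sum_i\pm x_iH_i\|_\rho^2\le1$ over the signs gives $\sum_ix_i^2s_i^2\le1$ on $K$. Apply Fact 2 to the map $x\mapsto(s_ix_i/2)_i$. With Jensen's inequality and unconditionality, this gives
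$$\max_{x\in K}\sum_i|x_i|s_i\le\sqrt{\pi/2}\ \mathbb E\max_{x\in K}\sum_ig_ix_is_i\le C\sqrt{\mathrm{dv}(K)}.\tag{9}$$

Let $\bar H_i$ be the average of $H_i$ over a block of $b$ copies. By Chebyshev's inequality, a measurement of $\bar H_i$ falls within $3s_i/\sqrt b$ of $\mu_i$ with probability at least $8/9$.

Take a grid on $[-1,1]$ that includes both endpoints and has mesh at most $\epsilon/(4k)$. Apply Fact 1 to $\rho^{\otimes b}$ and the spectral projectors $\mathbf 1[\bar H_i\le z]$, for all $i$ and all grid points $z$. Use accuracy $1/10$ and failure probability $1/4$. This takes $Cb\ln^2(2k/\epsilon)$ copies.

Let $\hat\mu_i$ be the least grid point whose estimate is at least $1/2$. On success,
$$|\hat\mu_i-\mu_i|\le3s_i/\sqrt b+\epsilon/(4k)\quad\text{for all }i.$$
Output a minimizer of $\langle x,\hat\mu\rangle$ over $K$. By (9), its excess loss is at most $C\sqrt{\mathrm{dv}(K)/b}+\epsilon/2$. Taking $b=\lceil C\,\mathrm{dv}(K)/\epsilon^2\rceil$ completes the proof. ∎

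**Proof of part (b).** Let $d$ be a large power of two, and put $m=\lceil e^{d^{1/3}}\rceil$.

**Lemma 3.** There are unit vectors $\psi_1,\dots,\psi_m\in\mathbb C^d$ with the following property. For every traceless Hermitian $Z$, all but at most $d^3$ indices $j$ satisfy
$$|\langle\psi_j|Z|\psi_j\rangle|\le\xi\|Z\|_2,\qquad\text{where }\xi=\frac{C\ln m}d.$$

*Proof.* Choose the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. Fix a traceless $Z$ with $\|Z\|_2=1$. The Hanson–Wright inequality [21] gives
$$\Pr\big(|\langle\psi_j|Z|\psi_j\rangle|>t/d\big)\le2e^{-ct}\qquad(t\ge1).$$
For $t=C\ln m$, this is at most $m^{-2}$. The probability that $d^3$ indices exceed the threshold is then at most $m^{d^3}m^{-2d^3}=m^{-d^3}$.

Take a union bound over a $1/d$-net of the unit sphere of traceless Hermitian matrices. The net has at most $(3d)^{d^2}<m^{d^3}$ points. Passing from the net to the sphere adds at most $1/d$ to the threshold. ∎

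*The class.* Put $\Pi_j=|\psi_j\rangle\langle\psi_j|$. Let $K$ be the convex hull of the $\Pi_j$ and of the projectors $(I\pm P)/2$, where $P$ ranges over the $d^2$ Pauli matrices. This body has dimension $d^2$ and contains $0$ and $I$.

Each $\Pi_j$ is a vertex, because projectors are extreme points of $\{0\le M\le I\}$. By Lemma 3, no $\Pi_j$ is repeated more than $d^3$ times. Hence $\ell=\Theta(d^{1/3})$.

Regard the elements of $K$ as the effects $M_+$ of a binary class on $\mathbb C^d\oplus\mathbb C|\bot\rangle$, extended by zero on $|\bot\rangle$.

*Its Dvoretzky dimension.* Let $R$ be linear with $\operatorname{diam}(RK)\le1$, and write $RX=(\operatorname{tr}Z_iX)_i$ with Hermitian $Z_i$. Every Pauli matrix belongs to $K-K$, so
$$\sum_i\|Z_i\|_2^2=\frac1d\sum_P|RP|^2\le d.$$
Apply Lemma 3 to the traceless part of each $Z_i$. For every set $U$ of $d^5$ indices, we get
$$\frac1{|U|}\sum_{j\in U}|R(\Pi_j-I/d)|^2\le d(\xi^2+d^{-2})\le\frac{C\ln^2m}d.$$
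Also $|R(I/d)|\le1/d$. So all but at most $d^5$ of the vectors $R\Pi_j$ have length at most $C\ln m/\sqrt d$. The remaining vertices number at most $d^5+2d^2$, and their images have length at most $1$. By (2),
$$w(RK)\le\sqrt{2\ln(d^5+2d^2)}+\frac{C\ln^{3/2}m}{\sqrt d}\le C\sqrt{\ln d}.$$
Fact 2 now gives $\mathrm{dv}(K)\le C\ln d$.

*Its sample complexity.* Let $j$ be uniform in $\{1,\dots,m\}$. The source emits

- $(\Pi_j,+1)$ with probability $4\epsilon$,
- $(I/d,-1)$ with probability $4\epsilon$,
- $(|\bot\rangle\langle\bot|,-1)$ otherwise.

Let $\tau$ be the same source with $\Pi_j$ replaced by $I/d$. The relative entropy of the source with respect to $\tau$ is $4\epsilon\ln d$.

The predictor $\Pi_j$ has loss $4\epsilon/d$. For an arbitrary predictor, let $Z$ be the traceless part of the compression of $M_+$ to $\mathbb C^d$. Then $\|Z\|_2\le\sqrt d$, and the loss is at least $4\epsilon(1-\langle\psi_j|Z|\psi_j\rangle)$. Success therefore requires $\langle\psi_j|Z|\psi_j\rangle\ge1/2$.

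Since $\xi\sqrt d<1/2$ for large $d$, Lemma 3 shows that a fixed output succeeds for at most $d^3$ values of $j$. Lemma 2 gives
$$4n\epsilon\ln d\ge\tfrac34\ln(m/d^3)-\ln2\ge c\,d^{1/3}.$$
As $\ell=\Theta(d^{1/3})$, this is the claimed bound. ∎

## Conclusion

At high accuracy, the Dvoretzky dimension gives the best sample complexity bound that follows from the convex closure of a measurement class, up to universal constants. For binary classes it gives the worst-case number of labels at every accuracy. For an individual binary class, the Gaussian width gives the high-accuracy rate of proper learning up to logarithmic factors.

Three questions remain. First, our learner comes from the minimax theorem, and we make no claim about its running time. Second, the optimal additive term lies between $\ell^2/\ln^3\ell$ and $\ell^3$. Shadow tomography with $O(\alpha^{-2}\ln(m/\delta))$ copies would lower the upper bound to $\ell^2$. Third, Theorem 3(b) shows that neither the Dvoretzky dimension nor the Gaussian width controls the total number of samples at constant accuracy, so that regime needs a further invariant.
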